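\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}

\begin{document}

\title{Self-similar islands and non-ergodic eigenfunctions\\ in the planar anisotropic Kepler problem\\ at intermediate anisotropy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the planar anisotropic Kepler problem for mass ratios $0.7\le\gamma\le0.85$, the range associated with critical level statistics. For every such $\gamma$ we prove that each negative energy surface contains infinitely many linearly stable periodic orbits. They approach a collision orbit in geometric progression, and the Poincar\'e section around them is asymptotically self-similar. For all but finitely many $\gamma$ in this range they lie in islands of invariant tori, with areas of order $e^{-\pi j/\omega}$, $j\to\infty$, where $\omega^2=2/\gamma-9/4$. The flow is then not ergodic and Gutzwiller's binary code does not determine the orbit. For almost every $\gamma$ in the range the planar quantum problem is not quantum ergodic: for small $\epsilon$, a fraction at least $c\,\epsilon/\log(1/\epsilon)$ of the bound states have at most a fraction $\epsilon$ of their kinetic energy in the light direction.
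\end{abstract}

\section{Introduction}

The anisotropic Kepler problem describes an electron with two different effective masses in a Coulomb field. It has been a standard example in quantum chaos since the work of Gutzwiller \cite{gutz}. For mass ratios $\gamma$ between about $0.7$ and $0.85$ its level correlations are intermediate between Poisson and Wigner-Dyson statistics \cite{wm,ssk}. Garc\'{\i}a-Garc\'{\i}a and Verbaarschot \cite{gv} showed that the data of \cite{wm} are well described by a critical random matrix ensemble. They attributed this to a self-similar classical phase space in which KAM tori have given way to cantori, and they conjectured that the wave functions are multifractal.

Little of this picture has been proved. An orbit can be coded by the signs of its crossings of the heavy axis. Gutzwiller \cite{gutz} and Devaney \cite{dev} constructed orbits with prescribed codes for $\gamma<8/9$, and Gutzwiller conjectured that the code determines the orbit. Numerical work speaks against the conjecture at weak anisotropy. Broucke \cite{broucke} found two stable periodic orbits, the shorter of which is stable for $\gamma>0.572$, and others were found in \cite{ch,ssk}. We know of no earlier proof that islands exist, that there are infinitely many, or that they affect the exact eigenfunctions.

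In this paper we prove these three statements for $0.7\le\gamma\le0.85$. The classical statements allow finitely many exceptional values of $\gamma$, and the quantum statement holds for almost every $\gamma$. We follow orbits that run along the heavy axis, turn sharply around the nucleus and come back. Both parts of this motion have a scaling limit. The return map therefore repeats itself at smaller and smaller scales, and one elliptic point of the limit map produces infinitely many islands.

The spiral motion near the collision, which underlies the construction, was described in \cite{gutz,dev}. Similar spirals generate sequences of periodic orbits in the isosceles three-body problem \cite{simo}, and a return map with a discrete scaling symmetry occurs near saddle-center loops \cite{ragazzo}. In our case the limit map is not known explicitly, and the main task is to decide its stability. The quantum argument varies a parameter, as in the work of Hassell \cite{hassell} and Gomes \cite{gomes}.

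The model and the results are given in section 2. In section 3 we estimate the passage near the nucleus. The self-similar limit is constructed in section 4, and its stability is proved in section 5. Eigenfunctions are treated in section 6, and section 7 contains our conclusions.

\section{Definition of the Model}

The Hamiltonian is
\begin{equation}
H=\tfrac12(\gamma p^2+q^2)-\frac1r,\qquad r^2=x^2+y^2,
\end{equation}
where $p,q$ are conjugate to $x,y$. In the notation of \cite{gv}, $x=z$ and $y=\pm\rho$. The scaling
\begin{equation}\label{scale}
(x,y,p,q,t)\to(\lambda^2x,\lambda^2y,p/\lambda,q/\lambda,\lambda^3t)
\end{equation}
maps orbits to orbits and divides the energy by $\lambda^2$. For bound motion we may thus take $H=-1/2$. The code of an orbit is the sequence of signs of $x$ at the zeros of $y$. We put
\begin{equation}
b=1-\gamma,\qquad \omega=\sqrt{\frac2\gamma-\frac94},\qquad \nu=\frac12-\frac{\omega}{\sinh\pi\omega}.
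\end{equation}
Note that $\nu$ decreases with $\gamma$. We use the sections $\Sigma_\pm=\{p=0,\ \pm x>0\}$, with coordinates $(y,q)$ and invariant area $dy\,dq$. By the return map of $\Sigma_-$ we mean the first return followed by the symmetry $(y,q)\to(-y,-q)$.

\begin{theorem}\label{t1}
Let $0.7\le\gamma\le0.85$. There is $\lambda_0>0$ such that, with $\lambda_j=\lambda_0e^{-\pi j/\omega}$, the following holds for all large $j$.
\begin{enumerate}
\item[(i)] There is a linearly stable, collision-free periodic orbit $O_j$ which crosses the negative $x$-axis at distance $\lambda_j^2(1+o(1))$ from the nucleus. Its code repeats a word with one minus sign and $2j+O(1)$ plus signs.
\item[(ii)] In the coordinates $(y/\lambda_j^2,\lambda_jq)$ the return map of $\Sigma_-$ converges as $j\to\infty$, uniformly in a complex neighborhood of $(0,\sqrt2)$. This point is an elliptic fixed point of the limit.
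\item[(iii)] For all but finitely many $\gamma$, the orbit $O_j$ passes through an invariant disc in $\Sigma_-$ of area between $c\lambda_j$ and $\lambda_j/c$, where $c=c(\gamma)>0$. Invariant circles fill at least half of the disc, and all orbits through it have the code of $O_j$. In particular, the flow is not ergodic.
\end{enumerate}
\end{theorem}

The planar quantum Hamiltonian $\hat H=-\frac12(\gamma\partial_x^2+\partial_y^2)-1/r$ is defined by its quadratic form on $H^1(\mathbb R^2)$. Let $\psi_n$ be orthonormal eigenfunctions for its eigenvalues $E_1\le E_2\le\dots<0$. By the virial theorem the kinetic energy of $\psi_n$ is $|E_n|$, so that
\begin{equation}
f_n=\frac{\|\partial_y\psi_n\|^2}{2|E_n|}
\end{equation}
is the fraction carried by the light direction. The microcanonical value of this fraction is $1/2$. Quantum ergodicity would therefore imply $\liminf f_n\ge1/2$ along a subsequence of density one.

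\begin{theorem}\label{t2}
For almost every $\gamma\in[0.7,0.85]$ there is $c>0$ such that, for all small $\epsilon>0$, the set $\{n:f_n\le\epsilon\}$ has lower density at least $c\,\epsilon/\log(1/\epsilon)$. In particular, $\hat H$ is not quantum ergodic.
\end{theorem}

\subsection{Linearized motion}

We write $C=\cos\theta=x/r$, $S=\sin\theta=y/r$ and
\begin{equation}
m=y\dot x-x\dot y,\quad M=yp-xq,\quad W=xp+yq,\quad I=(1+b)(1-C)-qm.
\end{equation}
The last quantity is a modification of the Runge-Lenz integral. Differentiation gives $\dot\theta=-m/r^2$ and
\begin{equation}\label{dots}
\dot m=\frac{bSC}r,\qquad \dot M=bpq,\qquad \dot W=\frac1r+2H,\qquad \dot I=-\frac{\gamma bpS^2}{r}.
\end{equation}

For a solution of the variational equations with $dH=0$, put
\[
u=C\,dp+S\,dq,\qquad w=C\,dq-S\,dp,\qquad h=r\,d\theta-rmu.
\]
The forms $h$ and $w$ vanish on the direction of the flow. We claim that
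\begin{equation}\label{jac}
\dot h=(1-bS^2)\,w,\qquad \dot w=-h/r^3.
\end{equation}
Varying the force gives $\dot w=-\dot\theta u-d\theta/r^2$, which is the second equation, and $\dot u=\dot\theta w+2\,dr/r^3$. To check the first equation at a given instant, we may add a constant multiple of the flow vector so that $u=0$ at that instant. Then
\[
\dot h=-\dot\theta\,dr+(1-bS^2)w-rm\dot u=(1-bS^2)w-m\Big(\frac{dr}{r^2}-\frac{mw}r\Big),
\]
and the last bracket is $dH=0$.

Let $(h,w)\wedge(h',w')=hw'-wh'$. This is constant for two solutions of (\ref{jac}). If $J=(h,w)$ is a solution and $Y=(y,q)$, then
\begin{equation}\label{wr}
\frac d{dt}(J\wedge Y)=-bS^2qw,\qquad \frac d{dt}(xw-ph)=-bC^2pw.
\end{equation}

\section{Passage near the nucleus}

By (\ref{scale}), a close passage is described by motion at zero energy. In this section we follow the orbit with $H=0$ and initial data $(x,y,p,q)=(-1,0,0,\sqrt2)$.

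At zero energy the scaling provides the solution $Z=(mW,M/r)$ of (\ref{jac}). Let $J=(h,w)$ be the solution with $J(0)=(1/\sqrt2,0)$, which corresponds to a variation of the initial value of $y$. Then $J\wedge Z=1$. Stability will be decided by
\begin{equation}
\mu(t)=J\wedge Y,\qquad \mu(0)=1.
\end{equation}

\begin{prop}\label{p1}
Let $0.7\le\gamma<8/9$. Then $p>0$ for $t>0$, and the orbit escapes with $x\to+\infty$, $y/x\to0$ and $q/p\to0$. For all large $t$,
\begin{enumerate}
\item[(a)] $\mu(t)\le1+2b/\gamma^2+1.9\,b^2(4.6-\gamma^{-2})<4/\gamma-3$;
\item[(b)] $\mu(t)\ge0.1$ if $\gamma\le0.85$;
\item[(c)] $\mu(t)\ge1.01$ if $\gamma=5/6$.
\end{enumerate}
\end{prop}

We will see that $I$ decreases from $2b$ to $0$. By (\ref{dots}) and (\ref{wr}),
\begin{equation}\label{Phi}
d\mu=\Phi\,|dI|,\qquad \Phi=-\frac{rqw}{\gamma p}.
\end{equation}
We estimate $\Phi$ separately before and after the first zero $t_1$ of $q$.

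\subsection{The first arc}

Write $(p,q)=P(\sin\alpha,\cos\alpha)$ and $\theta=\pi-\alpha-\beta$, and let $G=1-b\sin^2\alpha$. Then
\[
rP^2G=2,\qquad M=rP\cos\beta,\qquad W=rP\sin\beta,\qquad \dot\alpha=\frac{\cos\beta}{r^2P}.
\]
With primes denoting $d/d\alpha$, the equations of motion become
\begin{equation}\label{ab}
(\log P)'=-\tan\beta,\qquad \Big(\frac{\sin\beta}G\Big)'=\frac{\cos\beta}G,\qquad\beta(0)=0.
\end{equation}
For $\delta=\alpha-\beta$ and $\kappa=\tan\beta/\tan\alpha$, the second equation reads
\begin{equation}\label{del}
\delta'=2b\sin^2\alpha\;\kappa/G.
\end{equation}
Hence $0<\beta<\alpha$ up to and including $\alpha=\pi/2$, which is the time $t_1$. At that time $\theta=\theta_1:=\delta(\pi/2)$. Since $\cos\beta/G\ge(1+b\sin^2\alpha)\cos\alpha$, we obtain from (\ref{ab})
\begin{equation}\label{sb}
\sin\beta\ge G\sin\alpha\,\big(1+\tfrac b3\sin^2\alpha\big).
\end{equation}

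In particular $\kappa/G\ge\cos\alpha$, and (\ref{del}) gives $\delta\ge\frac23b\sin^3\alpha$. The derivative of $\log\tan$ is at least $2$, so $\kappa\le e^{-2\delta}$ and
\[
\kappa/G\le\exp\Big(\frac b\gamma\sin^2\alpha-\frac{4b}3\sin^3\alpha\Big)\le e^{b/(12\gamma^3)}.
\]
A second use of (\ref{del}) yields
\begin{equation}\label{th}
\theta_1\le\frac{\pi b}2\,e^{b/(12\gamma^3)}\le1.7\,b\le0.51 .
\end{equation}

We turn to $w$. The relation $J\wedge Z=1$ gives $\frac d{dt}(rw/M)=-\dot W/M^2$. Since $M$ increases on this arc,
\begin{equation}\label{wlow}
-w\ge\frac W{rM}=\frac{\tan\beta}r.
\end{equation}
By (\ref{wr}) we then have $xw-ph\ge0$. This says that $-w/p$ decreases from its initial value $1/\sqrt2$. Moreover, (\ref{ab}) gives $P\ge\sqrt2\cos\alpha$, and so $rq\le\sqrt2/G$. Therefore $0\le\Phi\le\gamma^{-2}$, and
\begin{equation}\label{mu1}
1\le\mu(t_1)\le1+\frac{2b-I_1}{\gamma^2},\qquad I_1=I(t_1)=(1+b)(1-\cos\theta_1).
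\end{equation}

For $\gamma=5/6$ we need a better lower bound. Let $\sigma=\sin^2\alpha$. Using $S=(1+\kappa)\sin\alpha\cos\beta$ together with (\ref{wr}), (\ref{sb}) and (\ref{wlow}), we find
\[
d\mu\ge2b(1+\kappa)^2\sin^2\alpha\cos\alpha\,\frac{\sin\beta}G\,d\alpha\ge\frac1{12}(1+\kappa)^2\Big(1+\frac\sigma{18}\Big)d(\sigma^2).
\]
By convexity $[(1-\sigma/6)(1+\sigma/18)]^{-2}\le1+0.3\sigma$. Hence (\ref{sb}) implies
\[
\kappa^2\ge\frac{1-\sigma}{1-0.7\sigma}\ge0.98^2(1-\sigma^2).
\]
Consequently, for $\gamma=5/6$,
\begin{equation}\label{gain}
\mu(t_1)\ge1+\frac1{12}\int_0^1\big(1+0.98\sqrt{1-a}\big)^2\Big(1+\frac a{18}\Big)da>1.237 .
\end{equation}

\subsection{The approach to the axis}

For $t\ge t_1$ we use $\tau=y/x$ and $s=q/(\gamma p)$. They satisfy
\begin{equation}\label{ts}
\frac{d\tau}{d\log x}=s-\tau,\qquad \frac{ds}{d\log x}=-\frac{(1+\gamma s^2)(\tau-\gamma s)}{2\gamma(1+\tau^2)},
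\end{equation}
and
\[
I=(1+b)(1-C)+C\xi,\qquad \xi=\frac{2\gamma s(s-\tau)}{1+\gamma s^2}.
\]
Whenever $|\tau|$ is nondecreasing we have $\xi\ge0$. Since $I$ decreases, it follows that $|\theta|\le\theta_1$. The second equation in (\ref{ts}) then gives $\gamma|s|\le\tan\theta_1$. The solution of (\ref{ts}) is thus bounded. As $I$ decreases strictly along every nonzero solution, it tends to the origin. This proves the first assertion of the proposition.

Let $\theta_1\le\bar\theta\le0.51$ and $\bar I=(1+b)\bar\theta^2/2$. We have $\tan^2\bar\theta\le1.21\,\bar\theta^2$ and $-\gamma\tau^2/2\le\xi\le I_1$. Therefore
\begin{equation}\label{bar}
I_1\le\bar I,\qquad \gamma\tau^2/2\le\bar I,\qquad|\xi|\le\bar I .
\end{equation}
In parts (a) and (b) we take $\bar\theta=1.7\,b$. Then $\bar I\le1.9\,b^2$ and $C\ge0.872$.

Put $\Omega=Y\wedge Z=SM-qmW$. In the present variables $\Omega=xpC\Delta$, where
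\begin{equation}
\Delta=\Delta_0-\gamma\xi s(s-\tau),\qquad \Delta_0=\tau^2-3\gamma s\tau+2\gamma s^2=D^2+\gamma^2\omega^2s^2,
\end{equation}
and $D=\tau-\frac32\gamma s$. If $s(s-\tau)\ge0$, then $\Delta\ge\tau^2-2\gamma s\tau+\gamma s^2>0$ because $\xi\le1$. Otherwise $0<s/\tau<1$, and (\ref{wr}) gives $\dot\Omega=bS^2qM/r>0$. Hence $\Delta$ stays positive. The identity $\Omega J=Y-\mu Z$ now determines $w$, and (\ref{Phi}) becomes
\begin{equation}\label{Ph2}
C\Delta\,\Phi=\mu s(\tau-\gamma s)-\frac{\gamma s^2}C=\mu sD-\gamma\Big(\frac1C-\frac\mu2\Big)s^2 .
\end{equation}

\emph{Proof of (a).} Let $\bar\mu=4/\gamma-3$. We show that $C\Phi\le4$ as long as $0\le\mu\le\bar\mu$. The expression (\ref{Ph2}) can be positive only if $a=s/\tau$ lies in $(0,1.05)$. There it is at most $\tau^2[\bar\mu a-\gamma(1+\bar\mu)a^2]$, while
\[
\Delta_0-\Delta\le2\gamma^2\tau^4a^2(1-a)^2\le\bar I\tau^2/4 .
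\]
It follows that
\[
\frac{\Delta(4-C\Phi)}{\tau^2}\ge4-\bar I-(12\gamma+\bar\mu)a+(6\gamma+4)a^2\ge4-1.9\,b^2-\frac{(12\gamma-3+4/\gamma)^2}{4(6\gamma+4)} .
\]
The right side is concave in $\gamma$. It exceeds $0.06$ at $\gamma=0.7$ and $0.01$ at $\gamma=8/9$, so it is positive.

Thus $\Phi\le4.6$. Together with (\ref{mu1}) this gives the first inequality in (a), as long as $\mu$ has not reached $\bar\mu$. The second inequality is equivalent to $1.9\,b(4.6\gamma^2-1)<2(2\gamma-1)$. Here the left side is less than $0.76$ and the right side is at least $0.8$. So $\mu$ never reaches $\bar\mu$.

\emph{Proof of (b).} The function $1.9\,b^2/(\gamma\omega^2)=1.9\,b^2/(2-9\gamma/4)$ is convex, and its values at $0.7$ and $0.85$ are below $0.49$. We use $|sD|\le\Delta_0/(2\gamma\omega)$, $s^2\le\Delta_0/(\gamma\omega)^2$ and $\gamma\omega\le0.55$. They give
\[
|\Delta-\Delta_0|\le\frac{\bar I}{\gamma\omega^2}\Big(\frac{\gamma\omega}2+\frac{3\gamma}2-1\Big)\Delta_0\le0.27\,\Delta_0 .
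\]
For $0\le\mu\le1$ the same bounds and $\omega<1$ give $-C\Delta\Phi\le\Delta_0/(C\gamma\omega^2)$. The total decrease of $\mu$ within $[0,1]$ is therefore at most $0.49/(0.73\cdot0.872^2)<0.9$.

\emph{Proof of (c).} For $\gamma=5/6$ we may take $\bar\theta=0.27$ by (\ref{th}). Then $\bar I\le0.0426$ and $1/C\le1.038$. Also $\gamma^2\omega^2=5/48$ and $\tau-s=D+s/4$. With $e=5.1\gamma\xi$, so that $|e|\le0.19$, we get
\[
\Delta(5.1+C\Phi)\ge5.1D^2+(\mu+e)sD+\Big(\frac{5\mu}{12}-0.334+\frac e4\Big)s^2 .
\]
The discriminant of this form is convex in $(\mu,e)$ and negative at the four corners of $[1,2]\times[-0.19,0.19]$. Since $\mu<2$ by (a), we have $C\Phi\ge-5.1$ as long as $\mu\ge1$. The total decrease of $\mu$ is then at most $5.1\cdot1.038\cdot0.0426<0.226$, and (\ref{gain}) completes the proof. \hfill$\square$

\section{Self-similarity of the Poincar\'e section}

In this section $0.7\le\gamma<8/9$.

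\subsection{Motion along the heavy axis}

For $x>0$ the momentum $p$ decreases and can be used as time. Let $k^2=\gamma p^2-2H$ and $v=(v_1,v_2)=(k^2y,q/k)$. The vector $v$ is invariant under (\ref{scale}). For $H=-1/2$ we set $\sqrt\gamma\,p=\sinh\rho$. From $dy/dp=-qr^3/x$, $dq/dp=y/x$ and $k^2r=2/(1+v_2^2)$ we obtain
\begin{equation}\label{v}
\frac{dv}{d\rho}=A(\tanh\rho)\,v+O(|v|^3),\qquad A(a)=\begin{pmatrix}2a&-4/\sqrt\gamma\\ 1/(2\sqrt\gamma)&-a\end{pmatrix}.
\end{equation}
The remainder is an analytic function of $v$ that does not depend on $\rho$. For $H=0$ we set $2\sqrt\gamma\,p=e^\rho$, and the same equation holds with $A(\tanh\rho)$ replaced by $N=A(1)$.

The eigenvalues of $N$ are $\frac12\pm i\omega$. Let $U(\rho)$ be the fundamental matrix of the linear part of (\ref{v}), with $U(0)=1$. Since $A(\tanh\rho)-N=O(e^{-2\rho})$, the limit $L=\lim_{\rho\to\infty}e^{-\rho N}U(\rho)$ exists and is invertible. We claim that
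\begin{equation}\label{L}
Le_2\ \hbox{is parallel to}\ (N-\nu)Le_1,
\end{equation}
where $e_1,e_2$ is the standard basis.

For the linear equation, $\phi=v_1/\sqrt{\cosh\rho}$ solves the P\"oschl-Teller equation
\[
\phi''+\Big(\omega^2+\frac3{4\cosh^2\rho}\Big)\phi=0 .
\]
The initial vectors $e_1$ and $e_2$ give its even and odd solutions. These behave at $+\infty$ as multiples of $\cos(\omega\rho+\delta_1)$ and $\c os(\omega\rho+\delta_2)$, where, modulo $\pi$ \cite[Problem 39]{flugge},
\[
\delta_1-\delta_2=\arg\frac{\Gamma(\frac54+\frac{i\omega}2)\Gamma(\frac14+\frac{i\omega}2)}{\Gamma(\frac34+\frac{i\omega}2)\Gamma(-\frac14+\frac{i\omega}2)} .
\]
The reflection formula gives $\tan(\delta_2-\delta_1)=\sinh\pi\omega$. The asymptotic form of the odd $v_1$ is therefore proportional to $(d/d\rho-\nu)\,e^{\rho/2}\cos(\omega\rho+\delta_1)$. This proves (\ref{L}).

\subsection{The limit map}

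Let $\Psi:\Sigma_-\to\Sigma_+$ be the first-hit map at energy $-1/2$. For $\zeta=(\eta,\chi)$ near $\zeta_0=(0,\sqrt2)$, consider also the zero-energy orbit that starts from $p=0$, $x<0$, $(y,q)=\zeta$.

\begin{prop}\label{p2}
Along this orbit the limit ${\cal A}(\zeta)=\lim_{\rho\to-\infty}e^{-\rho N}v$ exists, and it is analytic in $\zeta$ and $\gamma$. Uniformly in a complex neighborhood of $\zeta_0$,
\begin{equation}\label{lim}
\lambda^{-N}L\,\Psi(\lambda^2\eta,\chi/\lambda)\to{\cal A}(\zeta)\qquad(\lambda\to0).
\end{equation}
\end{prop}

\begin{proof}
For $\rho\ge0$ we have $\|U^{\pm1}\|\le Ke^{\pm\rho/2}$. Thus $z=U^{-1}v$ satisfies $|z'|\le Ke^\rho|z|^3$. If $|v(\rho_1)|$ is small enough, integration gives
\begin{equation}\label{voc}
|z(\rho)-z(\rho_1)|\le K|v(\rho_1)|^2|z(\rho_1)|,\qquad0\le\rho\le\rho_1,
\end{equation}
also for complex data. At zero energy the same bound holds for $z=e^{-\rho N}v$ and all $\rho\le\rho_1$.

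By Proposition \ref{p1}, the orbit of $\zeta_0$ reaches the region of small $v$ in finite time. So do all orbits with nearby data and nearby energy. This proves the existence of ${\cal A}$ and its analyticity in $\zeta$. For $\gamma$ slightly off the real axis the exponents change slightly and the integral still converges, which gives analyticity in $\gamma$.

Now start from $\zeta$ at energy $-\lambda^2/2$, and stop on the outgoing branch at a small fixed value $p=p_1$. As $\lambda\to0$, the value of $v$ there tends to its zero-energy value $v^0$. After scaling to energy $-1/2$, this point has $\rho_1=\log(2\sqrt\gamma\,p_1/\lambda)+o(1)$. The condition number of $\lambda^N$ is bounded, so
\[
\lambda^{-N}Lz(\rho_1)\to(2\sqrt\gamma\,p_1)^{-N}v^0 .
\]
By (\ref{voc}), replacing $z(\rho_1)$ by $z(0)=\Psi(\lambda^2\eta,\chi/\lambda)$ makes an error $O(|v^0|^2)$. Letting $p_1\to0$ proves (\ref{lim}).
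\end{proof}

Since $\Psi$ preserves area and $\det\lambda^N=\lambda$, the Jacobian of ${\cal A}$ is a nonzero constant. From (\ref{scale}) we have
\begin{equation}\label{cov}
{\cal A}(\lambda^2\eta,\chi/\lambda)=\lambda^N{\cal A}(\eta,\chi).
\end{equation}
In particular $z_0={\cal A}(\zeta_0)\ne0$.

We next identify the limit of $\mu(t)$. For a variation at fixed $p$, the definitions give $(k^2h,w/k)=dv+O(|v|^2|dv|)$. Consider the linear map $(h,w)\mapsto e^{-\rho N}(k^2h,w/k)$. As $t\to\infty$, the images of $Y$, $Z$ and $J$ converge to $z_0$, $Nz_0$ and a nonzero multiple of $\partial_\eta{\cal A}(\zeta_0)$. Hence $\mu(t)=(J\wedge Y)/(J\wedge Z)$ has a limit $\mu$, analytic in $\gamma$, and
\begin{equation}\label{mu}
\partial_\eta{\cal A}(\zeta_0)\ \hbox{is parallel to}\ z_0-\mu Nz_0 .
\end{equation}

Time reversal acts on both sections as $R={\rm diag}(1,-1)$. The return map of $\Sigma_-$ is therefore $(-R)\Psi^{-1}R\Psi$. Choose $\lambda_0$ so that $L^{-1}\lambda_0^Nz_0$ is parallel to $e_1$. This is possible because $\omega>0$. Then $\lambda_j^N$ is a scalar multiple of $\lambda_0^N$, and scalars commute with $R$. By (\ref{lim}), the return maps $F_j$, written in the coordinates $(y/\lambda_j^2,\lambda_jq)$, converge uniformly in a complex neighborhood of $\zeta_0$ to
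\begin{equation}\label{F}
F={\cal A}^{-1}R_1R_2\,{\cal A},\qquad R_1={\cal A}(-R){\cal A}^{-1}.
\end{equation}
Here $R_2=\lambda_0^{-N}LRL^{-1}\lambda_0^N$. By (\ref{L}), it is the linear reflection that fixes $z_0$ and reverses $(N-\nu)z_0$.

\section{Stability of the periodic orbits}

\subsection{Linear stability}

Near $z_0$ we use coordinates $(\psi,\sigma)$ defined by $z=e^\psi e^{\sigma N}z_0$. The area element is proportional to $e^{2\psi+\sigma}d\psi\,d\sigma$.

The involution $R_1$ fixes the curve $\psi=0$ pointwise. By (\ref{cov}) it commutes with translations of $\sigma$. Thus $R_1(\psi,\sigma)=(g(\psi),\sigma+f(\psi))$, and $g\circ g={\rm id}$ forces
\[
g=-\psi+c_1\psi^2-c_1^2\psi^3+O(\psi^4).
\]
Preservation of area gives
\[
f=2(\psi-g)-\log|g'|=(2+c_1)(\psi-g)+O(\psi^3).
\]
Comparison with (\ref{mu}) shows that $2+c_1=\mu$. The reflection $R_2$ commutes with translations of $\psi$, and the same argument applies to it. Up to terms of third order,
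\begin{equation}\label{jets}
\begin{array}{llll}
R_1:&\tilde\psi=-\psi+c_1\psi^2,&\tilde\sigma+\mu\tilde\psi=\sigma+\mu\psi,&c_1=\mu-2,\\[1mm]
R_2:&\tilde\sigma=-\sigma+c_2\sigma^2,&\tilde\psi+\nu\tilde\sigma=\psi+\nu\sigma,&c_2=2\nu-1.
\end{array}
\end{equation}
In particular,
\begin{equation}\label{tr}
{\rm Tr}\,DF(\zeta_0)=4\mu\nu-2 .
\end{equation}

We have $0<\nu\le\nu(0.7)<0.365$. By Proposition \ref{p1}(a), $\mu<19/7$, and so $\mu\nu<1$. By part (b), $\mu\nu>0$ for $\gamma\le0.85$. The fixed point is therefore elliptic, which proves Theorem \ref{t1}(ii).

The implicit function theorem gives elliptic fixed points of $F_j$ that converge to $\zeta_0$. They define the orbits $O_j$. By section 3.1, each return contains one zero of $y$ with $x<0$. By (\ref{voc}), the vector $v$ turns through the angle $\omega\log(1/\lambda_j)+O(1)$ on the way out, and again on the way back. It always crosses $v_1=0$ in the same sense. There are thus $2j+O(1)$ zeros with $x>0$, and (i) follows.

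\subsection{The twist condition}

Invariant circles require a nonzero Birkhoff coefficient. This coefficient involves third derivatives of $F$, which we do not know. We will instead show that it has a pole as a function of $\gamma$. For this the second-order information (\ref{jets}) is enough.

Write a map near an elliptic fixed point in a linear complex coordinate as $X\mapsto e^{i\vartheta}X+\sum a_{kl}X^k\bar X^l$. The coefficient of $X^2\bar X$ in its normal form is \cite[Section 4.7]{kuz}
\begin{equation}\label{birk}
B=a_{21}+\frac{a_{20}a_{11}(1-2e^{i\vartheta})}{e^{2i\vartheta}-e^{i\vartheta}}+\frac{|a_{11}|^2}{1-e^{-i\vartheta}}+\frac{2|a_{02}|^2}{e^{2i\vartheta}-e^{-i\vartheta}} .
\end{equation}
For our family $B$ is meromorphic in $\gamma$ on any interval of ellipticity, provided the trace is not constant. It has a pole wherever $e^{3i\vartheta}=1$ and $a_{02}\ne0$. By (\ref{tr}), this resonance occurs at $\mu\nu=1/4$.

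At $\gamma=5/6$ we have $0.2485<\nu<0.2486$, and Proposition \ref{p1}(c) gives $\mu\nu>1/4$. As $\gamma\to8/9$ we have $\nu\to\frac12-\frac1\pi<0.182$, while the bound in Proposition \ref{p1}(a) tends to a number below $1.36$. So $\mu\nu<1/4$ near $8/9$. In particular the trace is not constant. Let $\gamma_*$ be the first value above $5/6$ with $\mu\nu=1/4$. The fixed point is elliptic on all of $[0.7,\gamma_*]$, and $\nu(\gamma_*)<1/4$.

We show that $a_{02}\ne0$ at $\gamma_*$. The linear parts of $R_1$ and $R_2$ preserve the positive form
\[
Q=\nu(\sigma+\mu\psi)^2+\tfrac34\mu\psi^2=\mu(\psi+\nu\sigma)^2+\tfrac34\nu\sigma^2 ,
\]
which is therefore a multiple of $|X|^2$. If $a_{02}$ were zero, the cubic part of $Q\circ R_1R_2-Q$ would sum to zero over every three-point orbit of the linearized map.

By (\ref{jets}), $R_1$ changes $Q$ by $-\frac32c_1\mu\psi^3$ and $R_2$ changes it by $-\frac32c_2\nu\sigma^3$, up to fourth order. Start the linear orbit at $(\psi,\sigma)=(-\nu,1)$. Then $R_2$ is applied at $\sigma=1,-\frac12,-\frac12$, and $R_1$ at $\psi=\nu,-2\nu,\nu$. The sum is
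\[
-\tfrac32\big(\tfrac34c_2\nu-6c_1\mu\nu^3\big)=\tfrac{27}4\,\nu\big(\tfrac14-\nu\big)\ne0 .
\]

Thus $B$ has a pole at $\gamma_*$ and does not vanish identically. For all but finitely many $\gamma\in[0.7,0.85]$ we have $B\ne0$ and no resonance of order at most four. Moser's twist theorem, with its measure estimate \cite{moser,poschel}, then applies. It states that every area-preserving map sufficiently close to $F$ in a complex neighborhood has an invariant disc around the fixed point, of radius bounded below, at least half of which consists of invariant circles with uniformly Diophantine rotation numbers.

This applies to $F_j$ for large $j$. Since $dy\,dq=\lambda_j\,d\eta\,d\chi$, the area of the disc is of order $\lambda_j$. Orbits through the disc never collide, so each sign in their code is locally constant, and hence constant, on the disc. This completes the proof of Theorem \ref{t1}. \hfill$\square$

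\section{Islands and eigenfunctions}

Invariant tori carry approximate eigenfunctions. These need not be close to exact ones, because nearly degenerate levels can mix. We first show that, for almost every $\gamma$, such mixing produces no interference in the kinetic energy of the heavy direction.

Let $V=\partial\hat H/\partial\gamma=-\frac12\partial_x^2$ and $V_{mn}=\langle\psi_m,V\psi_n\rangle$. The virial theorem reads
\begin{equation}\label{vir}
\gamma V_{nn}=(1-f_n)|E_n| .
\end{equation}
Comparison with the planar hydrogen atom shows that there are at most $K\hbar^{-2}$ eigenvalues below $-\hbar^2/4$.

\begin{prop}\label{p3}
For almost every $\gamma\in[0.7,0.85]$ there is $K$ such that
\[
|V_{mn}|^2\le Km^3(E_m-E_n)\qquad\hbox{for all } m>n .
\]
\end{prop}

\begin{proof}
The eigenvalues lie on analytic branches \cite{kato}. We discard the countably many $\gamma$ at which distinct branches meet. Then $V$ restricted to each eigenspace is scalar, which settles the case $E_m=E_n$.

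By the variational principle $T_k=E_1+\dots+E_k$ is concave in $\gamma$. By (\ref{vir}), $0\le T_k'\le Kk$. Hence $\sum_kk^{-3}\int|T_k''|\,d\gamma<\infty$, and for almost every $\gamma$ we have $|T_k''|\le Kk^3$ for all $k$.

If $E_n<E_m$, choose $n\le k<m$ with $E_k<E_{k+1}$. Estimate $T_k$ at nearby $\gamma$ by the trial space in which $\psi_n$ is rotated slightly towards $\psi_m$. Optimizing the rotation gives $-T_k''\ge2|V_{mn}|^2/(E_m-E_n)$.
\end{proof}

We also use the existence of KAM quasimodes \cite{cdv,laz,popov}, in the following form. Let $\Lambda$ be a compact family of invariant tori of positive volume, with uniformly Diophantine frequencies, obtained from the KAM theorem for a nondegenerate Hamiltonian with two degrees of freedom. Suppose that the potential is analytic near the projection of $\Lambda$. Then for small $\hbar$ there are at least $\frac12(2\pi\hbar)^{-2}{\rm vol}\,\Lambda$ orthonormal functions, microlocalized on $\Lambda$, that solve the stationary Schr\"odinger equation up to a uniform error $O(\hbar^\infty)$.

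\begin{proof}[Proof of Theorem \ref{t2}]
Fix $\gamma$ for which Theorem \ref{t1}(iii) and Proposition \ref{p3} hold, and fix a large $j$. Let $\Lambda$ consist of the tori of the $j$-th island, scaled to all energies in $[-1,-1/2]$. They avoid the nucleus. Since the energy is homogeneous in the actions, the twist condition gives the required nondegeneracy.

We first estimate the classical averages. In the region of (\ref{v}), $|dt|$ is of order $k^{-3}|d\rho|$ and $|v|^2\le K\lambda_jk$. The return time is therefore of order one, and ${\rm vol}\,\Lambda\ge c\lambda_j$. Also $q^2|dt|\le K\lambda_j|d\rho|$, and $\rho$ runs over an interval of length $O(j)$. By (\ref{scale}), the passage near the nucleus adds $O(\lambda_j)$ to $\int q^2dt$. On every orbit in $\Lambda$ the light direction thus carries at most a fraction $Kj\lambda_j$ of the average kinetic energy. Here $c$ and $K$ do not depend on $j$.

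Semiclassical measures of quasimodes are invariant under the flow. After a dilation that sets Planck's constant to one, we obtain at least $c\lambda_j\hbar^{-2}$ orthonormal quasimodes $\varphi$ of $\hat H$. Their energies $E$ lie in $[-2\hbar^2,-\hbar^2/3]$, and
\begin{equation}\label{qm}
\gamma\langle\varphi,V\varphi\rangle\ge(1-Kj\lambda_j-o(1))\,|E|
\end{equation}
uniformly as $\hbar\to0$.

Up to an error $O(\hbar^\infty)$ in the graph norm, each $\varphi$ is a sum $\sum c_n\psi_n$ over the levels with $|E_n-E|\le\hbar^{30}$. These levels have $n\le K\hbar^{-2}$. By Proposition \ref{p3}, the off-diagonal elements of $V$ between them are $O(\hbar^{12})$. Their total contribution to (\ref{qm}) is $O(\hbar^{10})$. From (\ref{vir}) we conclude that
\[
\sum_n|c_n|^2f_n\le Kj\lambda_j+o(1).
\]
For small $\hbar$, at least half of the weight of each $\varphi$ is therefore on eigenfunctions with $f_n\le3Kj\lambda_j$.

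We sum over the quasimodes and use Bessel's inequality. This shows that at least $\frac12c\lambda_j\hbar^{-2}$ of the first $K\hbar^{-2}$ eigenfunctions have $f_n\le3Kj\lambda_j$. Given a small $\epsilon$, take the first large $j$ with $3Kj\lambda_j\le\epsilon$. Then $\lambda_j\ge c\,\epsilon/\log(1/\epsilon)$, which proves the theorem.
\end{proof}

\section{Conclusions}

We have shown that for $0.7\le\gamma\le0.85$ the Poincar\'e section of the anisotropic Kepler problem contains an asymptotically self-similar structure, with the explicit area ratio $e^{-\pi/\omega}$. This gives a precise local meaning to the self-similarity proposed in \cite{gv}. For all but finitely many $\gamma$, however, the repeated structure includes islands of KAM tori. The system is then not ergodic, and infinitely many codes are each shared by a set of orbits of positive measure. For almost every $\gamma$ this hierarchy also appears in the exact eigenfunctions of the planar problem.

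The results have limits. We have not located the exceptional values, so at a prescribed value such as $\gamma=0.8$ we obtain parts (i) and (ii) of Theorem \ref{t1}, but not part (iii). The constants are not explicit, and the islands may occupy a very small part of phase space. Theorem \ref{t2} concerns the planar operator, whereas the levels analyzed in \cite{gv} belong to the axially symmetric sector in three dimensions. Finally, we have not determined the level correlations, and the conjectured multifractality of typical eigenfunctions remains open.

\end{document}
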